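\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zt}{\mathsf{Z}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\lj}{{\vdash}}
\newcommand{\rj}{{\dashv}}
\DeclareMathOperator{\dist}{dist}

\title{Beyond the Odd--Even Law of MAP Estimation:\\
Every Recursively Enumerable Set Is the Set of Degenerate Channel Numbers of a Hidden Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of maximum a posteriori (MAP) estimates of a finite hidden Markov chain depends on the number $L$ of identical, conditionally independent observation channels. In the binary symmetric model at low noise, this number is known to be exponential in the sequence length for even $L$ but not for odd $L$. We determine what can take the place of the even numbers. For models with strictly positive rational probabilities and pairwise distinct emission laws, the sets of $L$ with positive zero-temperature entropy are exactly the recursively enumerable sets. Thus one such model is degenerate precisely when $L$ is prime, and for another no algorithm decides degeneracy from $L$. If the channel is also symmetric, the sets that occur are, up to finitely many elements, exactly the periodic ones, yet it is undecidable whether a given model follows the odd--even law. The proof runs a counter machine on ferromagnetic Ising chains in incommensurate fields, whose ground states tie only if the machine halts. These models are large and finely tuned, but an aperiodic law already occurs with two hidden states.
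\end{abstract}

\section{Introduction}
\label{sec:intro}

A hidden Markov model (HMM) describes a Markov chain that can be seen only through a noisy channel. Such models are a standard tool in communications, speech processing and sequence analysis \cite{rabiner,ephraim}. The usual way to reconstruct the hidden sequence is maximum a posteriori (MAP) estimation, which amounts to finding a ground state of a one-dimensional spin system in a random field.

The ground state need not be unique, and the growth of the number of solutions with the length of the data is known as \emph{trackability}. For weak models, which record only which transitions and outputs are possible, there is a complete theory. The growth is either polynomial or exponential \cite{crespi}, and a polynomial-time algorithm tells which \cite{jungers}. For probabilistic models, explicit answers are available in the binary symmetric case. Allahverdyan and Galstyan \cite{ag} showed that beyond a critical noise level there are exponentially many MAP solutions, in parallel with the residual entropy of frustrated Ising chains \cite{dvp}.

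Halder and Adhikary \cite{ha} let $L$ identical channels observe the same binary chain and found an odd--even law. At low noise the zero-temperature entropy vanishes for odd $L$ and is positive for even $L$, because an even number of channels can contradict each other exactly. The positions of the first order transitions also depend on $L$ only through its parity. They suggested extending the analysis beyond binary models, where they expected similar behavior. This raises the question that we answer here: for a general finite HMM, which sets of channel numbers can be degenerate?

We call a model \emph{regular} if all its transition and emission probabilities are strictly positive and different hidden states have different emission laws. A regular model mixes exponentially fast, and its MAP error rate tends to zero exponentially in $L$. Our main result, Theorem~\ref{thm:main}, is that \emph{the sets of degenerate channel numbers of regular models with rational probabilities are exactly the recursively enumerable sets}, that is, the sets that some computer program can list. In the models we construct, the same set also specifies the values of $L$ at which the system sits at a first order transition. It follows that the algorithmic test for weak models has no counterpart for MAP estimation, even for one fixed regular model with $L$ as the only input.

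We also identify the reason for the periodicity seen in \cite{ha}. For a regular model with a symmetric channel, degeneracy is eventually periodic in $L$, and every periodic pattern occurs. Even in this class, no algorithm decides whether a given rational model obeys the odd--even law (Theorem~\ref{thm:sym}). Without symmetry, periodicity fails already for two hidden states and two outputs (Proposition~\ref{prop:binary}).

The closest earlier results concern max-plus automata, of which the Viterbi recursion is an example. Krob \cite{krob} proved that their equivalence problem is undecidable. Later proofs, by Colcombet (see \cite{dgm}) and by Almagor, Boker and Kupferman \cite{abk}, let competing paths check a claimed run of a counter machine, and we borrow this idea. Daviaud, Guillon and Merlet \cite{dgm} deduced that the tropical joint spectral radius and ultimate rank are uncomputable, and showed that both become computable when all weights are finite and rational. We also use the device of storing a counter in an irrational rotation, known from timed automata \cite{miller}, and the lattice property of maximizers of supermodular functions \cite{topkis}.

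Three obstacles separate those reductions from our problem.
\begin{itemize}
\item They use forbidden transitions to hold unbounded numbers. With positive probabilities, the scores of competing paths stay within a bounded distance of each other. We therefore test counters by strict inequalities, at a precision that the observed sequence itself selects.
\item They do not control the number of optimal paths, whereas for us one unintended tie in any finite word would make the entropy positive. We use independent ferromagnetic chains, each with a unique ground state, which interact only at the two ends of a computation.
\item The $L$ channels can contradict each other in more and more ways as $L$ grows. We design a channel, based on permutations, for which no such conflict does harm.
\end{itemize}

Section~\ref{sec:map} defines the entropy and gives a finite criterion for its positivity. Section~\ref{sec:model} builds an HMM from a counter machine and maps it to Ising chains. These are solved in Section~\ref{sec:solution}, and Section~\ref{sec:segments} identifies all their degeneracies. The theorems are stated and proved in Section~\ref{sec:results}. We end with open questions and an appendix on the normalization of the transition matrix.

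\section{MAP Estimation}
\label{sec:map}

A model $M$ consists of a finite state set $\X$, a finite output set $\Y$, transition probabilities $p(x'|x)$ and a channel $\pi(y|x)$. It is \emph{regular} if all these numbers are positive and the laws $\pi(\cdot|x)$, $x\in\X$, are pairwise distinct. It is \emph{rational} if all these numbers are rational. The channel is \emph{symmetric} if the vectors $\pi(\cdot|x)$ are permutations of one another.

The hidden chain starts in its stationary law $p_{\rm st}$. At each time $k$ we receive $L$ outputs $y_k^1,\dots,y_k^L$. Given the hidden chain, all outputs are independent, and $y^i_k$ has law $\pi(\cdot|x_k)$. Let $n_k(y)$ be the number of channels that report $y$ at time $k$. The MAP solutions are the minimizers over $(x_1,\dots,x_N)$ of
\begin{equation}\label{eq:H}
H=-\log p_{\rm st}(x_1)-\sum_{k=1}^{N-1}\log p(x_{k+1}|x_k)-\sum_{k=1}^N h_{n_k}(x_k),
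\qquad h_n(x)=\sum_{y\in\Y}n(y)\log\pi(y|x).
\end{equation}
Let $\NN_N$ be the number of exact minimizers. The zero-temperature entropy and the set of \emph{degenerate channel numbers} are
\begin{equation}
\theta_L=\limsup_{N\to\infty}\frac1N\,\E\log\NN_N,
\qquad
\D(M)=\{L\ge1:\theta_L>0\}.
\end{equation}
To describe first order transitions, we couple a field $g$ to an observable $A:\X\to\mathbb R$ and put
\begin{equation}\label{eq:f}
f_{L,A}(g)=\lim_{N\to\infty}\frac1N\,\E\Big[\min\Big(H-g\sum_{k=1}^N A(x_k)\Big)-\min H\Big].
\end{equation}
A kink of $f_{L,A}$ at $g=0$ means that MAP solutions with different densities of $A$ coexist.

Let $\Delta$ be the difference between the largest and smallest values of $\log p(x'|x)$. A count vector $n$ \emph{pins} the state $x$ if $h_n(x)>h_n(x')+2\Delta$ for all $x'\ne x$. If $n_k$ pins $x$ and $1<k<N$, then every MAP solution has $x_k=x$, since otherwise replacing $x_k$ by $x$ would lower $H$. This is the simplest of the barriers used to construct infinite Viterbi paths \cite{caliebe,lk,ls}.

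Suppose that $n^*$ pins $x$. A \emph{stretch} is a sequence of at least two count vectors that has $n^*$ at both ends and nowhere else. It is \emph{tied} if its Hamiltonian has more than one minimizer when both end states are fixed to $x$.

\begin{lemma}\label{lem:pin}
Let $M$ be regular. A pinning count vector exists for all sufficiently large $L$. For any $L$ and any pinning vector $n^*$ of total count $L$, we have $\theta_L>0$ if and only if some stretch is tied.
\end{lemma}

\begin{proof}
Take $n=L\pi(\cdot|x)+O(1)$. Then $h_n(x)-h_n(x')$ is, up to $O(1)$, equal to $L$ times the relative entropy of $\pi(\cdot|x)$ with respect to $\pi(\cdot|x')$. This tends to infinity, which proves the first claim.

The occurrences of $n^*$ at times $1<k<N$ divide the data into stretches and end pieces, and $\NN_N$ is the product of their numbers of minimizers. Every finite sequence of count vectors has positive probability. A tied stretch therefore occurs with positive frequency, and $\theta_L>0$.

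If no stretch is tied, then $\log\NN_N$ is at most $\log|\X|$ times the total length of the end pieces. Given the hidden chain, the events $n_k=n^*$ are independent and their probabilities are bounded below. The expected length of the end pieces is thus bounded, and $\theta_L=0$.
\end{proof}

\section{Hidden Markov Processes Built from Counter Machines}
\label{sec:model}

\subsection{Definition}
\label{sec:def}

A counter machine has counters $c_1,\dots,c_r\in\{0,1,2,\dots\}$ and finitely many instructions. One instruction halts. Each of the others has one of two forms:
\begin{itemize}
\item increment $c_j$ and go to instruction $q'$;
\item if $c_j=0$ go to $q'$, and otherwise decrement $c_j$ and go to $q''$.
\end{itemize}
On input $\ell$ the counters start at $(\ell,0,\dots,0)$. We use the classical fact that, from a program listing a set $T$ of nonnegative integers, one can construct a counter machine that halts on input $\ell$ if and only if $\ell\in T$ \cite{minsky}.

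Fix a counter machine. The observed sequence will propose a run of it, and hidden spins will check the proposal. We use the constants
\begin{equation}
u_0=\log\tfrac12,\quad u_1=\log\tfrac32,\quad \alpha=\log17,\quad\beta=\log19,\quad\kappa=\log29,\quad W=30\log31>100.
\end{equation}
Every weight below is the logarithm of a positive rational number. Logarithms of primes are linearly independent over $\mathbb Q$, so two sums of weights are equal only if they agree prime by prime.

\paragraph{The program graph.}
There are real registers $\xi_1,\dots,\xi_r,\eta,\omega,\zeta$, all initially zero. The register $\xi_j$ will hold $c_j\alpha$ modulo $\beta$, the register $\eta$ is a precision, $\omega$ holds the constant $\beta$, and $\zeta$ is a drift that prevents ties. The \emph{zero test} and the \emph{positivity test} of counter $j$ are the sets of linear forms
\begin{equation}\label{eq:tests}
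\Zt_j=\{\pm\zeta-\eta,\ \ \pm(\xi_j+\zeta)-\eta\},\qquad
\Pt_j=\{\pm\zeta-\eta,\ \ 3\eta-\xi_j-\zeta,\ \ \xi_j+\zeta+3\eta-\omega\}.
\end{equation}
A test is passed when all its forms are negative. The forms in \eqref{eq:tests} and their negatives are called \emph{guards}. In every guard the coefficient of $\zeta$ is $\pm1$.

The program graph has three vertices called \emph{source}, \emph{setup} and \emph{load}, one vertex for each instruction, and an auxiliary vertex for each conditional instruction. An edge $e$ may add constants to the registers, may carry a test, and carries a number $\rho(e)$, which is zero unless stated. A \emph{blank} edge does nothing. The edges are as follows.
\begin{enumerate}
\item An edge from source to setup adds $\beta$ to $\omega$.
\item Two loops at setup add $\alpha$ and $-\beta$, respectively, to $\eta$. Blank edges lead from setup to load and from load to the first instruction.
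\item An increment of $c_j$ is a pair of parallel edges to $q'$. They add $\alpha$ and $\alpha-\beta$, respectively, to $\xi_j$, and both carry $\Pt_j$.
\item There are four \emph{load loops} at load. Each adds $\alpha$ or $\alpha-\beta$ to $\xi_1$, carries $\Pt_1$, and has $\rho=-u_0$ or $\rho=-u_1$. They count as increments of $c_1$.
\item A conditional instruction on $c_j$ has an edge to $q'$ carrying $\Zt_j$, and an edge to its auxiliary vertex carrying $\Pt_j$. From there two parallel edges lead to $q''$. They add $-\alpha$ and $\beta-\alpha$, respectively, to $\xi_j$, and count as decrements.
\item Every vertex except source has a blank loop.
\end{enumerate}

\paragraph{Letters.}
An \emph{ordinary letter} is a triple $\sigma=(e,\delta,\delta')$, where $e$ is an edge and
\[
\delta\in\{\log5,-\log7\},\qquad \delta'\in\{\log11,-\log13\}.
\]
It performs the additions of $e$ and adds $\delta$ to $\zeta$. Write $G(\sigma)$ for the resulting change in a guard $G$. No register changes by more than $3$, so $|G(\sigma)|\le18$. Along a word $\sigma_1\cdots\sigma_n$ of ordinary letters, put $G_k=G(\sigma_1)+\dots+G(\sigma_k)$. The word is \emph{accepting} if its edges form a path from source to the halting vertex, and $G_k<0$ whenever $G$ belongs to the test of $\sigma_k$.

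The alphabet $\Sigma$ consists of the ordinary letters and two \emph{junctions} $\lj$ and $\rj$. We regard $\lj$ as ending at source and $\rj$ as beginning at the halting vertex. Two consecutive letters form a \emph{mismatch} if the first does not end where the second begins.

\paragraph{Spins and weights.}
Consider a sequence of letters, one at each site. Every site has a \emph{probe} $t\in\{0,1\}$. An ordinary site also has $d$ spins with values in $\{0,1\}$: two \emph{link spins} $a,b$, and one spin $s_G$ for each guard $G$. At a junction we set $a=b=t$ and $s_G=0$ by convention. The weight of a site is
\begin{equation}\label{eq:site}
a\big(\delta'+\rho(e)\big)-b\,\delta'+\sum_G s_G\,G(\sigma)\quad\text{for }\sigma=(e,\delta,\delta'),
\qquad \kappa t\quad\text{for }\lj,\qquad -\kappa t\quad\text{for }\rj .
\end{equation}
The bond between sites $k$ and $k+1$ is a \emph{cut} if $\sigma_k=\rj$, or $\sigma_{k+1}=\lj$, or $(\sigma_k,\sigma_{k+1})=(\lj,\rj)$. A cut has weight zero. The weight of any other bond is minus the sum of the following costs:
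\begin{itemize}
\item $W$ for each link spin that changes its value;
\item $\log23$ if the letters form a mismatch and $a=1$ at site $k$;
\item $2W$ for each $s_G$ that goes from $0$ to $1$, waived if $\sigma_k=\lj$ and $t_k=1$;
\item $W$ for each $s_G$ that goes from $1$ to $0$, waived if $G$ belongs to the test of $\sigma_k$.
\end{itemize}

\paragraph{The hidden Markov model.}
Put $m=2^d$. A hidden state is a triple $x=(\sigma,\tau,t)$, where $\sigma\in\Sigma$, $t\in\{0,1\}$, and $\tau$ is a permutation of $\{1,\dots,m\}$. For ordinary $\sigma$, the permutation encodes the spins. The $m$ cyclic shifts $j\mapsto j+i \pmod m$ are matched bijectively with the $m$ spin vectors, and every other permutation stands for the zero vector. Let $U(x,x')$ be the weight of the bond from $x$ to $x'$ plus the site weight of $x'$.

Put $Q=|\Sigma|\,m!$ and choose offsets $o(\sigma,\tau)\in\{0,\dots,Q-1\}$ as follows. For each ordinary $\sigma$, all cyclic shifts share one offset, which is the largest offset used for that $\sigma$. Apart from this, all offsets are distinct. Choose an integer $R$ with
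\begin{equation}\label{eq:R}
\log R>4\big(\max|U|+\log2\big).
\end{equation}
An output is a triple $(\sigma',j,z)\in\Sigma\times\{0,\dots,m\}\times\{0,1\}$. With the convention $\tau(0)=0$, the channel is
\begin{equation}\label{eq:channel}
\pi(\sigma',j,z\,|\,\sigma,\tau,t)=\frac1Z\,R^{\,Q\left(\mathbf 1[\sigma'=\sigma]+\tau(j)\right)}\,\pi_1(z|t),
\qquad \pi_1(\cdot|0)=(\tfrac12,\tfrac12),\quad\pi_1(\cdot|1)=(\tfrac14,\tfrac34).
\end{equation}
The normalization $Z$ does not depend on the state, and different states have different laws. Note that $\log[\pi_1(z|1)/\pi_1(z|0)]=u_z$.

To define the transitions, fix an ordinary letter $\sigma^*$ and a permutation $\tau^*$ that is not a cyclic shift. For $\mu\in[1,2]$ and $x'=(\sigma',\tau',t')$, let $B_\mu(x,x')=R^{\,o(\sigma',\tau')}e^{U(x,x')}$, multiplied by $\mu$ when both $x$ and $x'$ have the form $(\sigma^*,\tau^*,\cdot)$. The Appendix gives a rational $\mu$ for which the Perron eigenvalue $\lambda$ of $B_\mu$ and a positive right eigenvector $v$ are rational. We set
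\begin{equation}\label{eq:p}
p(x'|x)=\frac{B_\mu(x,x')\,v(x')}{\lambda\,v(x)} .
\end{equation}
Equations \eqref{eq:channel} and \eqref{eq:p} define a regular rational model, which does not depend on $L$.

\subsection{Mapping to the Ising model}
\label{sec:ising}

The permutations are there to ensure that conflicting reports either leave all $d$ spins of a site free or fix all of them. Reports that fixed only the guard spins would switch the checks off.

\begin{lemma}\label{lem:perm}
Let $w\in\mathbb R^m$, $m\ge2$. If two different cyclic shifts both maximize $\sum_j w_j\tau(j)$ over all permutations $\tau$, then $w$ is constant.
\end{lemma}

\begin{proof}
If $\tau$ is a maximizer and $\tau(i)<\tau(j)$, then $w_i\le w_j$, as one sees by exchanging the two values. For a cyclic shift this gives $w_j\le w_{j+1}$, with indices modulo $m$, for all $j$ except the one with $\tau(j)=m$. Different shifts have different exceptions, so all $m$ inequalities hold.
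\end{proof}

By \eqref{eq:H}, \eqref{eq:channel} and \eqref{eq:p}, up to a constant, a function of $x_1$ and a function of $x_N$,
\begin{equation}\label{eq:ising}
-H=\sum_k\big[K_k(\sigma_k,\tau_k)\log R+t_k\varphi_k\big]+\sum_k\widetilde U(x_k,x_{k+1}).
\end{equation}
Here $\widetilde U$ equals $U+\log\mu$ between two states $(\sigma^*,\tau^*,\cdot)$, and equals $U$ otherwise. If channel $i$ reports $(\sigma^i,j^i,z^i)$ at time $k$, then
\begin{equation}\label{eq:K}
K_k(\sigma,\tau)=Q\sum_{i=1}^L\big(\mathbf 1[\sigma^i=\sigma]+\tau(j^i)\big)+o(\sigma,\tau),
\qquad
\varphi_k=\sum_{i=1}^L u_{z^i}.
\end{equation}
Since $u_0$ and $u_1$ are linearly independent over $\mathbb Q$, the field $\varphi_k$ is never zero.

The function $K_k$ takes integer values. By \eqref{eq:R}, the pair $(\sigma_k,\tau_k)$ of a MAP solution must maximize $K_k$ whenever $1<k<N$. Otherwise, replacing it by a maximizer while keeping $t_k$ would increase \eqref{eq:ising}.

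Because $0\le o<Q$, the maximizers of $K_k$ all have the same offset, and they maximize the sum in $K_k$. If there are two of them, they are therefore cyclic shifts with the same ordinary letter. By Lemma~\ref{lem:perm}, the values $j=1,\dots,m$ are then reported equally often, so the maximizers are exactly the $m$ cyclic shifts with that letter.

The observation at time $k$ thus determines a letter $\sigma_k$ and a field $\varphi_k$. If the letter is ordinary, then either its spins are all free, or the site is \emph{frozen}, meaning that all $d$ spins are prescribed. The probe is always free. The term $\log\mu$ occurs only between frozen sites and plays no role. Conversely, when every channel reports $(\sigma,0,z^i)$, we obtain the letter $\sigma$, not frozen, with any bits $z^1,\dots,z^L$ that we wish.

The cuts divide the sequence into \emph{segments}. A segment is a single junction, or a nonempty word of ordinary letters that may be preceded by $\lj$ and may be followed by $\rj$. A \emph{ground state} of a segment is a choice of its probes and free spins that maximizes its total weight plus $\sum t_k\varphi_k$. Cuts have weight zero, so
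\begin{equation}\label{eq:factor}
\log\NN_N=\sum_{\text{segments}}\log(\text{number of ground states})+O(\text{length of the end pieces}).
\end{equation}
The sum runs over the segments between the first and last cuts that touch neither site $1$ nor site $N$, and the end pieces are what remains. Given the hidden chain, the letter $\lj$ appears independently at each site with probability bounded below. The lengths of segments and end pieces therefore have exponential tails.

\section{Solution of the Model}
\label{sec:solution}

Once the probes at the junctions of a segment are fixed, each of the $d$ spins forms its own ferromagnetic Ising chain. The \emph{weight of a chain} is the sum of the site and bond terms that involve that spin. We write $i$ for the probe at $\lj$ and $j$ for the probe at $\rj$.

\begin{lemma}\label{lem:unique}
For fixed junction probes, every chain has a unique maximizer. In a segment with both junctions, let $a^{ij}$ be the maximizer of the chain $a$ and $F_a(i,j)$ its weight. Then $a^{00}\le a^{11}$ at every site. If $a^{00}$ and $a^{11}$ agree at some site, then
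\begin{equation}\label{eq:splice}
F_a(0,1)+F_a(1,0)\ge F_a(0,0)+F_a(1,1).
\end{equation}
The same holds for $b$.
\end{lemma}

\begin{proof}
The weight $\Phi$ of a chain consists of one-site terms and nonnegative costs for changing value. Hence
\begin{equation}\label{eq:super}
\Phi(s\wedge s')+\Phi(s\vee s')\ge\Phi(s)+\Phi(s'),
\end{equation}
where $\wedge$ and $\vee$ denote the sitewise minimum and maximum. Both operations respect frozen sites. If $s$ and $s'$ are maximizers, then so are $s\wedge s'$ and $s\vee s'$.

The weight determines the number of ordinary sites with spin $1$. For a guard, that number is, up to a fixed sign, the coefficient of $\log5$ minus the coefficient of $\log7$. For a link spin the same holds with $\log11$ and $\log13$. So $s\wedge s'$ and $s\vee s'$ have equally many ones, and $s=s'$.

For a link spin, \eqref{eq:super} remains true when the junction sites are counted as part of the chain. Applied to $a^{00}$ and $a^{11}$, it shows that $a^{00}\wedge a^{11}$ is a maximizer for $(0,0)$, so it equals $a^{00}$. If the two paths agree at a site, exchanging their parts to the right of that site gives paths for $(0,1)$ and $(1,0)$ with the same total weight. This proves \eqref{eq:splice}.
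\end{proof}

The maximal weight of the chain of a guard $G$ does not depend on $j$. Call it $F_G(i)$. Setting $i=1$ only waives a cost, so $F_G(1)\ge F_G(0)$. The next lemma shows that a failed test makes this inequality strict for some guard.

\begin{lemma}\label{lem:guard}
Consider a segment $\lj\,\sigma_1\cdots\sigma_n\,\rj$ without frozen sites. If $F_G(1)=F_G(0)$ for all guards $G$, then $G_k<0$ whenever $G$ belongs to the test of $\sigma_k$.
\end{lemma}

\begin{proof}
Fix $G$, and let $s$ be its maximizer for $i=0$. By assumption and Lemma~\ref{lem:unique}, $s$ is also the unique maximizer for $i=1$. Moreover $s_1=0$, since otherwise the waiver would raise its weight by $2W$. From now on take $i=1$. Let $E_k\in\{0,W\}$ be the cost of going from $1$ to $0$ after site $k$. We claim that
\begin{equation}\label{eq:claim}
\text{if } G_l>-2W \text{ for all } l\le k, \text{ then } G_k<E_k.
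\end{equation}
Suppose the first $1$ of $s$ were at site $l+1$ with $1\le l\le k$. Setting $s_1=\dots=s_l=1$ would then change the weight by $G_l+2W>0$, which is impossible. Hence $s_1=\dots=s_{k+1}=0$. Setting $s_1=\dots=s_k=1$ now changes the weight by $G_k-E_k$, and this is negative by uniqueness. This proves \eqref{eq:claim}.

We next show by induction that $|G_k|<W$ for all guards, starting from $G_0=0$. If this holds before $k$, then $G_k>-W-18>-2W$. So \eqref{eq:claim} gives $G_k<W$ for every guard. The negative of a guard is a guard, so $|G_k|<W$. Thus \eqref{eq:claim} applies at every $k$, and $E_k=0$ when $G$ belongs to the test of $\sigma_k$.
\end{proof}

It remains to relate accepting words to the machine. Given $u>0>u'$ with $u/u'$ irrational, the \emph{greedy sequence} starts at $0$, adds $u$ when its value is negative, and adds $u'$ otherwise. It is an orbit of an irrational rotation of $[u',u)$, so it visits every open subinterval infinitely often.

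\begin{lemma}\label{lem:machine}
\emph{(a)} If an accepting word contains $\ell$ load loops, then the machine halts on input $\ell$.

\emph{(b)} Suppose the machine halts on input $\ell\ge1$, and let $z_1,\dots,z_\ell\in\{0,1\}$. Then there is an accepting word whose load loops have $\rho=-u_{z_1},\dots,-u_{z_\ell}$, in this order, and along which all registers and all partial sums of $\delta'$ stay in $[-3,3]$.
\end{lemma}

\begin{proof}
(a) Let $c_j$ be the number of increments minus the number of decrements of counter $j$ so far. Then $\xi_j\equiv c_j\alpha\pmod\beta$. All tests take place after the path has left setup, when $\omega=\beta$ and $\eta$ has its final value. Every test requires $|\zeta|<\eta$, so $\eta>0$ if a test occurs. From \eqref{eq:tests},
\[
\Pt_j\text{ passed}\ \Longrightarrow\ \dist(c_j\alpha,\beta\Z)>2\eta,
\qquad
\Zt_j\text{ passed}\ \Longrightarrow\ \dist(c_j\alpha,\beta\Z)<2\eta .
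\]
By the first implication, a decrement happens only when $c_j\ne0$, so the counters stay nonnegative. Suppose $\Zt_j$ were passed while $c_j\ge1$. That value of the counter was first reached by an increment, whose test $\Pt_j$ was passed at the same value and the same $\eta$. This is a contradiction. Every conditional instruction is therefore followed correctly, and the path traces a halting run on input $\ell$.

(b) Let $C\ge\ell$ bound all counters during the run. At setup, follow the greedy sequence for $(\alpha,-\beta)$ until
\[
0<4\eta<\min_{1\le c\le C}\dist(c\alpha,\beta\Z).
\]
Then take the required load loops and follow the run, always choosing the edge that keeps $\xi_j$ in $[0,\beta)$. Thus $\xi_j=0$ when $c_j=0$, and $4\eta<\xi_j<\beta-4\eta$ otherwise.

Throughout the word, choose $\delta$ and $\delta'$ by the greedy sequences for $(\log5,-\log7)$ and $(\log11,-\log13)$. Before each edge that carries a test, insert blank loops so that this edge falls on a step after which $|\zeta|<\eta$. Every test is then passed, and the stated bounds hold.
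\end{proof}

\section{Characterization of the degenerate segments}
\label{sec:segments}

A segment is \emph{degenerate} if it has more than one ground state.

\begin{proposition}\label{prop:segment}
\emph{(a)} Suppose all fields $\varphi_k$ are nonzero elements of $\Z u_0+\Z u_1$. Then a degenerate segment has the form $\lj\,w\,\rj$, where $w$ is an accepting word and
\begin{equation}\label{eq:match}
\varphi+\varphi'+\sum_{e\text{ in }w}\rho(e)=0 .
\end{equation}
Here $\varphi$ and $\varphi'$ are the fields at the two junctions. The segment has exactly two ground states. Their junction probes are $(0,0)$ and $(1,1)$, and their other probes agree.

\emph{(b)} If the machine halts on input $2L$, then some finite sequence of reports of $L$ channels produces a degenerate segment.
\end{proposition}

\begin{proof}
(a) A probe at an ordinary site feels only its nonzero field, so its value is determined. By Lemma~\ref{lem:unique}, a ground state is then determined by its junction probes. The prime $29$ enters only through the term $\kappa(i-j)$, where the probe of an absent junction is read as $0$. Two different ground states must have the same value of $i-j$. So both junctions are present, and the ground states are $(0,0)$ and $(1,1)$.

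Write the segment as $\lj\,w\,\rj$, with $w$ of length $n\ge1$. Omitting the probes at ordinary sites, its best weight for given junction probes is
\begin{equation}\label{eq:F}
F(i,j)=i(\varphi+\kappa)+j(\varphi'-\kappa)+F_a(i,j)+F_b(i,j)+\sum_G F_G(i).
\end{equation}
We have shown that
\begin{equation}\label{eq:top}
F(0,0)=F(1,1)>\max\{F(0,1),F(1,0)\}.
\end{equation}

Let $n_a$ be the number of ordinary sites at which $a^{00}$ and $a^{11}$ differ, and define $n_b$ in the same way. If both were smaller than $n$, then \eqref{eq:splice} for $a$ and $b$ would give $F(0,1)+F(1,0)\ge F(0,0)+F(1,1)$, contradicting \eqref{eq:top}. So one of them equals $n$.

Since $a^{00}\le a^{11}$ and $b^{00}\le b^{11}$, the coefficient of $\log11$ minus that of $\log13$ in $F(1,1)-F(0,0)$ is $n_a-n_b$. Hence $n_a=n_b=n$. Both link spins are therefore identically $0$ in one ground state and identically $1$ in the other. In particular, no site is frozen.

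The terms $\pm\delta'$ now cancel. If $I$ is the number of mismatches in the segment, then
\[
0=F(1,1)-F(0,0)=\Big[\varphi+\varphi'+\sum_{e\text{ in }w}\rho(e)\Big]-I\log23+\sum_G\big[F_G(1)-F_G(0)\big].
\]
The three terms involve the disjoint sets of primes $\{2,3\}$, $\{23\}$ and $\{5,7,17,19,31\}$, so each term vanishes. The first gives \eqref{eq:match}. The second shows that $w$ is a path from source to the halting vertex. The third is a sum of nonnegative numbers, so $F_G(1)=F_G(0)$ for every guard. By Lemma~\ref{lem:guard}, $w$ is accepting.

(b) Let $u_{z_1},\dots,u_{z_L}$ be the first $L$ steps of the greedy sequence for $(u_1,u_0)$. Their partial sums lie in $(-1,1)$. Let the channels report the bits $z_1,\dots,z_L$ at both junctions. Take the word $w$ that Lemma~\ref{lem:machine}(b) gives for $\ell=2L$ and this list of bits repeated twice. By Section~\ref{sec:ising}, the segment $\lj\,w\,\rj$ can be produced without frozen sites. It has no mismatch, it satisfies \eqref{eq:match}, and $|\varphi|=|\varphi'|<1$.

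For every guard we have $|G_k|\le18$. Consider a maximal run of ones in its chain. If a cost is paid at either end, the run contributes at most $36-W<0$. Otherwise it starts at the first ordinary site and ends at a site $k$ whose test contains $G$, and it contributes $G_k<0$. Hence $F_G(0)=F_G(1)=0$.

The partial sums of the fields on a link spin lie in $[-5,5]$. A constant path therefore has weight at least $-5$, while a path with $c\ge1$ changes has weight at most $5(c+1)-cW\le10-W$. So the link spins are constant when $i=j$, and \eqref{eq:match} gives $F(0,0)=F(1,1)=0$. When $i\ne j$, both link spins must change, and $F(i,j)\le1+\kappa+2(10-W)<0$. The segment is degenerate.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{Scenario I: Arbitrary channels}

\begin{theorem}\label{thm:main}
A set $S$ of positive integers equals $\D(M)$ for some regular rational model $M$ if and only if $S$ is recursively enumerable. From a program listing $S$ one can compute such a model with the following further properties.
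\begin{enumerate}
\item[\emph{(i)}] For $L\in S$, $\ N^{-1}\log\NN_N\to\theta_L>0$ almost surely.
\item[\emph{(ii)}] For $L\notin S$, $\ \E\log\NN_N$ is bounded in $N$.
\item[\emph{(iii)}] There is an observable $A$ such that $f_{L,A}$ has a kink at $0$ for every $L\in S$. For $L\notin S$, the function $f_{L,A}$ is differentiable at $0$ for every observable $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be regular and rational. Whether a count vector is pinning, and whether a stretch is tied, can be checked by comparing finitely many rational numbers. A program can thus list all $L$ for which there are a pinning vector and a tied stretch. By Lemma~\ref{lem:pin}, this list differs from $\D(M)$ in finitely many elements. Hence $\D(M)$ is recursively enumerable.

Conversely, let $S$ be recursively enumerable. Take a machine that halts exactly on the inputs $2L$ with $L\in S$, and let $M$ be the model of Section~\ref{sec:def}. Every step of its construction is effective.

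Suppose that $L$ channels produce a degenerate segment. In \eqref{eq:match}, $\varphi+\varphi'$ is a sum of $2L$ terms from $\{u_0,u_1\}$, and $-\sum\rho(e)$ has one such term for each load loop. By linear independence there are exactly $2L$ load loops, and Lemma~\ref{lem:machine}(a) gives $L\in S$. If $L\in S$, then Proposition~\ref{prop:segment}(b) provides a degenerate segment, and the reports that produce it have positive probability.

Let $\gamma_L$ be the stationary probability that a degenerate segment starts at a given site. We have shown that $\gamma_L>0$ exactly when $L\in S$. The observed process is ergodic, so \eqref{eq:factor} gives
\begin{equation}\label{eq:theta}
\frac1N\log\NN_N\longrightarrow\theta_L=\gamma_L\log2
\end{equation}
almost surely and in mean. For $L\notin S$, only the end pieces contribute to \eqref{eq:factor}. This proves $\D(M)=S$, together with (i) and (ii).

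For (iii), note that \eqref{eq:R} is strict, so the division into segments remains valid for small $|g|$. Let $\Psi(g)$ be the increase, caused by the field $g$, in the optimal weight of the segment starting at a given site, with $\Psi=0$ if no segment starts there. Then $f_{L,A}(g)=-\E\Psi(g)$.

The function $\Psi$ is convex and piecewise linear. Its slopes are bounded by $\max|A|$ times the length of the segment, which is integrable. Its right and left derivatives at $0$ are the largest and smallest values of $\sum A(x_k)$ over the ground states. By dominated convergence, $f_{L,A}$ is differentiable at $0$ when $L\notin S$. For the observable $A(\sigma,\tau,t)=t$, the two ground states of a degenerate segment give sums that differ by $2$. The derivative of $f_{L,A}$ then has a jump of size $2\gamma_L$.
\end{proof}

Taking $S$ to be the set of primes, or a recursively enumerable set that is not decidable, gives the following.

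\begin{corollary}
There is a regular rational model that has exponentially many MAP solutions, for typical observations, exactly when the number of channels is prime. There is a regular rational model for which no algorithm decides, given $L$, whether $\theta_L>0$.
\end{corollary}

\subsection{Scenario II: Symmetric channels}

The channel \eqref{eq:channel} is symmetric except for the single bit $z$. Some asymmetry is necessary, as the next theorem shows.

\begin{theorem}\label{thm:sym}
\emph{(a)} If $M$ is regular and its channel is symmetric, then $\D(M)$ differs in finitely many elements from a union of residue classes modulo $|\Y|$.

\emph{(b)} For every $m\ge2$, every union of residue classes of positive integers modulo $m$ equals $\D(M)$ for some regular rational model with a symmetric channel.

\emph{(c)} No algorithm decides, given a regular rational model with a symmetric channel, whether $\D(M)$ is the set of even numbers. This remains true under the promise that $\D(M)$ consists either of the even numbers or of all positive integers.
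\end{theorem}

\begin{proof}
(a) Add one report of every output to a count vector $n$. By symmetry, this changes $h_n(x)$ by an amount that does not depend on $x$. Pinning vectors and tied stretches for $L$ therefore give pinning vectors and tied stretches for $L+|\Y|$. By Lemma~\ref{lem:pin}, every sufficiently large $L\in\D(M)$ has $L+|\Y|\in\D(M)$. Membership is thus eventually constant on each residue class.

(b) First take one residue $r_0\in\{0,\dots,m-1\}$. The hidden states are the permutations $\tau$ of $\{1,\dots,m\}$, drawn independently at each time, and the outputs are $1,\dots,m$. Put $Q=m!$. Choose $o(\tau)\in\{0,\dots,Q-1\}$ equal and maximal on the cyclic shifts, and distinct otherwise. Let
\[
p(\tau)\propto2^{\,o(\tau)-Qr_0\tau(1)},\qquad \pi(j|\tau)\propto2^{\,Q\tau(j)} .
\]
This model is regular and rational, and its channel is symmetric. At each time separately, MAP estimation maximizes $Q\sum_jw_j\tau(j)+o(\tau)$, where $w_j=n(j)-r_0\mathbf 1[j=1]$. By Lemma~\ref{lem:perm}, there is a tie exactly when $w$ is constant. A count vector with this property exists exactly when $L\equiv r_0\pmod m$.

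For several residues, take the independent product of these models. It is regular and rational, its channel is symmetric, and the entropies add. For the empty union, choose all offsets distinct.

(c) Given a counter machine, form a new one that first empties $c_1$ and then runs the given machine. The new machine halts on every input if the given one halts on input $0$, and on no input otherwise. Apply the construction of Section~\ref{sec:def}, but replace the output bit $z$ by a pair of bits $(z,z')$ with law
\[
\tfrac12\,\pi_1(z\,|\,t+z'\bmod2).
\]
The model is still regular and rational, and its channel is now symmetric. The only change in Section~\ref{sec:ising} is that $\varphi_k$ becomes a sum of $L$ terms $\pm u_z$, with the minus sign when $z'=1$.

For even $L$, an ordinary site has $\varphi_k=0$ with positive probability. Its probe is then undetermined, so $\theta_L>0$. For odd $L$, we have $\varphi_k=k_0u_0+k_1u_1$ with $k_0+k_1$ odd, so $\varphi_k\ne0$. If the machine never halts, Proposition~\ref{prop:segment}(a) and Lemma~\ref{lem:machine}(a) give $\theta_L=0$. If it always halts, Proposition~\ref{prop:segment}(b), with $z'=0$ in all reports, gives $\theta_L>0$. So $\D(M)$ is the set of even numbers in the first case and the set of all positive integers in the second. An algorithm that told them apart would solve the halting problem.
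\end{proof}

\subsection{A binary model with an aperiodic law}

The loss of periodicity does not require a large model.

\begin{proposition}\label{prop:binary}
Let the hidden chain on $\{0,1\}$ change its state with probability $6/11$, and let the channel be $\pi_1$ from \eqref{eq:channel}. Then
\[
\D(M)=\big\{L\ge1:\ \dist\big(L\log2,\ (\log3)\Z\big)\le2\log\tfrac65\big\}.
\]
Both this set and its complement meet every infinite arithmetic progression of positive integers infinitely often.
\end{proposition}

\begin{proof}
Here $\Delta=\log\frac65$. Up to a constant, $-H$ equals $\sum_k\varphi_kx_k$ plus $\Delta$ times the number of changes of state. The possible fields are $\varphi=n\log3-L\log2$ with $0\le n\le L$. Since $\log\frac32>2\Delta$, the values $n=L$ and $n=0$ pin the states $1$ and $0$. The condition in the statement says that some possible field has $|\varphi|\le2\Delta$.

If there is no such field, every interior site is pinned and $\theta_L=0$. Otherwise suppose $0\le\varphi\le2\Delta$, the other sign being analogous. Place two sites with this field between two sites with $n=L$. The fillings $11$ and $00$ have weights $2\varphi$ and $2\Delta$, while $01$ and $10$ both have the optimal weight $\varphi+2\Delta$. Lemma~\ref{lem:pin} gives $\theta_L>0$.

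The last claim follows because $\log2/\log3$ is irrational and $0<4\Delta<\log3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined how the degeneracy of MAP estimation can depend on the number of identical channels in regular models. With a symmetric channel the dependence is eventually periodic, and the odd--even law is the case of period two. For regular rational models in general, the only restriction is that the degenerate channel numbers can be listed by a program. No algorithm decides degeneracy in either class. The computation is carried out by random-field Ising chains with incommensurate fields, a case that was set aside in \cite{ha}.

The models of Theorem~\ref{thm:main} have very many states and rely on exact relations between their probabilities. By \eqref{eq:theta}, their entropy is the frequency of halting runs in the data times $\log2$, so it is extremely small. The theorem limits what a general theory can assert, and makes no claim about typical parameter values.

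Two questions seem natural. The first is to find the smallest number of hidden states at which degeneracy becomes undecidable. The second is to describe $\D(M)$ for Lebesgue-almost every model, where Proposition~\ref{prop:binary} suggests that sets defined by rotations of a torus will appear.

\section{Appendix}

\subsection{Rational normalization of the transition matrix}

The matrix $B_1$ is positive and rational. The weight $U$ does not depend on the probes at ordinary sites, so the four entries of $B_1$ between the two states $(\sigma^*,\tau^*,\cdot)$ are equal. Hence $B_\mu=B_1+(\mu-1)C$, where $C$ is a nonnegative rational matrix of rank one.

The Perron eigenvalue $\lambda(\mu)$ is continuous and strictly increasing in $\mu$. Choose $\mu\in(1,2)$ such that $\lambda=\lambda(\mu)$ is rational. Since $C$ has rank one, the function $s\mapsto\det(\lambda\,\mathrm{Id}-B_s)$ is affine with rational coefficients. It vanishes at $s=\mu$. It does not vanish at $s=1$, because $\lambda$ exceeds the spectral radius of $B_1$. Therefore $\mu$ is rational.

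The kernel of the rational matrix $\lambda\,\mathrm{Id}-B_\mu$ is one-dimensional and contains a positive vector, so it contains a positive rational vector $v$. Equation \eqref{eq:p} then defines a positive rational stochastic matrix. A suitable triple $(\mu,\lambda,v)$ can be found by searching through the rational candidates for one with $B_\mu v=\lambda v$.

\end{document}
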